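# Counterfactual Image Editing with the Fewest Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

An image editor is counterfactually consistent if the features a user cares about change with probabilities that the data and the causal diagram allow. Pan and Bareinboim proved that this is achievable when those features are labeled, and raised the unlabeled case as an open challenge. We determine which labels are needed. From the diagram, the intervened factors and the care set, we compute a set $\mathbf S^*$ of factors in cubic time. First, we show that no label in $\mathbf S^*$ can be spared: without it, every editor places almost half of its probability above the optimal bounds in some model. This holds whenever the confounded components through which the edit acts contain no directed edge, which covers all Markovian diagrams and all diagrams in which every causal effect is identifiable. Second, we show that labels for $\mathbf S^*$ suffice in every semi-Markovian diagram. Our editor meets the bounds that a fully labeled dataset would give, jointly for all features in the care set, including those it cannot read.

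## 1 Introduction

A request to edit an image is often a counterfactual question. It asks what the picture would have shown had one of its generative factors taken another value. A good answer changes the factors that the intervention affects, at the right rates, and leaves the others alone.

Pan and Bareinboim (2024) made this precise. They showed that the distribution of the counterfactual image is in general not identifiable, and proposed an attainable substitute. An estimator is *counterfactually (Ctf-) consistent* if, on a care set of features, its probabilities lie within the optimal counterfactual bounds. Their main positive theorem states that a generator which respects the diagram and fits the labeled images is Ctf-consistent for every care set of *labeled* factors. Their later work admits unlabeled features and gives a sufficient condition on the generator: its latent space should be disentangled relative to a backdoor set (Pan and Bareinboim, 2025). These results leave open how much supervision consistency requires.

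**Example 1.1.** In a collection of portraits, age is confounded with gender and causes gray hair. A user edits age and cares about all three features. Hair color needs no label, because drawing a portrait with the new age and the old gender changes it at a permissible rate. Gender does need one. If gender is a fair coin independent of a binary age, the data cannot distinguish it from the feature "gender XOR age". No change of age preserves both. ∎

A missing label can do harm in two ways. The editor may be unable to preserve a feature it cannot read. Also, an unlabeled factor may narrow the bounds on a labeled one, so that the editor no longer knows where those bounds lie. We account for both. Our contributions are the following.

1. We define a set $\mathbf S^*$ by three graphical conditions (Sec. 2). For a broad class of tasks, which we call flat, we prove that every editor fails if any label in $\mathbf S^*$ is missing (Sec. 3).
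2. For every semi-Markovian diagram, we construct a Ctf-consistent editor from the labels $\mathbf S^*$ alone (Sec. 4). It needs neither a backdoor set nor a disentangled representation.

For flat tasks, $\mathbf S^*$ is therefore the unique minimal label set. To our knowledge, this is the first necessary and sufficient condition on the supervision needed for Ctf-consistent editing. For other tasks we prove sufficiency only.

### 1.1 Preliminary

Let $\mathcal G$ be an acyclic diagram with directed and bidirected edges over factors $\mathbf V$. Each factor has a finite domain with at least two values. We write $Pa(Z)$ and $Ch(Z)$ for parents and children, and $Sp[Z]$ for $Z$ together with its bidirected neighbors. A set is *ancestral* if it contains the parents of its members. A *c-component* is a connected component of the bidirected edges. A *clique* is a nonempty set of factors joined pairwise by bidirected edges.

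A *$\mathcal G$-model* has an independent exogenous variable $U_{\mathbf C}$ for each clique $\mathbf C$, including singletons. Each factor $Z$ is produced by a mechanism whose *arguments* are $Pa(Z)$ and the $U_{\mathbf C}$ with $Z\in\mathbf C$. A mechanism may ignore some arguments. The value of $\mathbf W$ under $do(\mathbf x')$ is $\mathbf W_{\mathbf x'}$.

The *c-factor* $Q_{\mathbf H}(\mathbf v)$ is the probability that all mechanisms of $\mathbf H$ return their values in $\mathbf v$ when given the parent values in $\mathbf v$. For an ancestral set, it is the marginal distribution. It factorizes over disjoint sets that no bidirected edge joins.

**Definition 1.2 (Optimal bounds; Zhang et al., 2022).** The optimal bounds $l(\mathbf w,\mathbf w')$ and $r(\mathbf w,\mathbf w')$ are the minimum and maximum of $P(\mathbf W=\mathbf w,\mathbf W_{\mathbf x'}=\mathbf w')$ over all $\mathcal G$-models with a given distribution $P(\mathbf V)$. ∎

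## 2 Partially Labeled ASCMs and Dispensable Factors

Following Pan and Bareinboim (2024), an *augmented SCM* (ASCM) is a $\mathcal G$-model together with an image $\mathbf I=f_{\mathbf I}(\mathbf V,\mathbf U_{\mathbf I})$ that determines the factors: $\mathbf V=h(\mathbf I)$. Here only a subset $\mathbf S\subseteq\mathbf V$ is labeled. The learner knows $\mathcal G$ and $P(\mathbf S,\mathbf I)$. It can thus evaluate $h_{\mathbf S}$, but is not given the rest of $h$.

A *task* $(\mathcal G,\mathbf X,\mathbf W)$ specifies a nonempty intervened set $\mathbf X$ and a care set $\mathbf W\subseteq\mathbf V$. We always assume $\mathbf X\subseteq\mathbf S\cap\mathbf W$.

**Definition 2.1 (Consistent editor).** An *editor* uses the task, $\mathbf x'$ and $P(\mathbf S,\mathbf I)$ to choose a random map from an image $\mathbf I$ to an image $\mathbf I'$. Let $\widehat P$ be the distribution of $(h_{\mathbf W}(\mathbf I),h_{\mathbf W}(\mathbf I'))$ when $\mathbf I\sim P(\mathbf I)$. The editor is *Ctf-consistent* if $l\le\widehat P\le r$ everywhere, with the bounds computed from the true $P(\mathbf V)$. Its *excess* is
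$$\sum_{\mathbf w,\mathbf w'}\max\{0,\ \widehat P(\mathbf w,\mathbf w')-r(\mathbf w,\mathbf w')\}.$$
The label set $\mathbf S$ is *sufficient* if some editor is Ctf-consistent for all finite domains, all $\mathbf x'$, and all ASCMs with $P(\mathbf S)>0$. ∎

Every proxy generator trained on $P(\mathbf S,\mathbf I)$ defines an editor. Our criterion uses two graphical notions. The first records where an intervention reaches the parents of a factor.

**Definition 2.2 (Frontier).** An *$\mathbf X$-path* is a directed path, possibly of length zero, whose first node is its only node in $\mathbf X$. For $Z\notin\mathbf X$, the *frontier* $Fr(Z)$ consists of the parents $M$ of $Z$ such that some $\mathbf X$-path ends at $M$ and contains no other parent of $Z$.

A factor is *relevant* if it has a directed path to $\mathbf W$, possibly of length zero, with no node in $\mathbf X$. It is *affected* if it is relevant and its frontier is nonempty. ∎

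The second notion records how far the loss of a label spreads through confounding.

**Definition 2.3 (Shadow).** A c-component is *flat* if no directed edge joins two of its members. For $Z\leftrightarrow Z'$, we say that $Z'$ *covers* $Z$ if their c-component is flat, $Pa(Z)\subseteq Pa(Z')$, and $Sp[Z]\subseteq Sp[Z']$.

The *shadow* $Sh(Y)$ is the smallest set that contains $\{Y\}\cup Ch(Y)$ and, with each member $Z'$, every bidirected neighbor that $Z'$ does not cover. ∎

**Definition 2.4 (Dispensable factor).** A factor $Y\notin\mathbf X$ is *dispensable* if the following hold.

- **(C1)** If $Y\in\mathbf W$, then $\mathbf X\subseteq Pa(Y)$.
- **(C2)** $Fr(Z)=Fr(Y)$ for every relevant child $Z$ of $Y$.
- **(C3)** $Fr(Z)\subseteq Pa(Z_0)$ whenever $Z$ is relevant, $Z_0\in Sh(Y)$ and $Z\leftrightarrow Z_0$.

The set $\mathbf S^*$ consists of $\mathbf X$ and all other factors that are not dispensable. ∎

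The covering relation takes $O(|\mathbf V|^3)$ time to tabulate, and each frontier and shadow takes one graph search. So $\mathbf S^*$ is computable in time $O(|\mathbf V|^3)$. In a Markovian diagram, (C3) is vacuous.

## 3 Impossibility of Consistent Editing with a Missing Label

Example 1.1 explains (C1). The next example explains the other two conditions.

**Example 3.1.** Let $\mathbf W=\{X,Z\}$, let $Y$ be an unlabeled fair coin, and let $c\in\{0,1\}$. In the diagram $X\to Z\leftarrow Y$, put $Z=Y\oplus cX$. The labels have the same distribution for both values of $c$. Yet the full distribution forces $Z$ to flip with $X$ if $c=1$, and to stay fixed if $c=0$. Here (C2) fails.

The same two distributions arise in $X\to Z\leftrightarrow Y$ when $Y$ displays the confounder, and they force the same behavior. Here (C3) fails, although $Y$ is not an ancestor of the care set. ∎

Call a task *flat* if every c-component containing an affected factor is flat. The other c-components are unrestricted. Tian and Pearl (2002) showed that $P(\mathbf V_z)$ is identifiable exactly when no bidirected path joins $Z$ to one of its children. Hence every task is flat in a diagram whose causal effects are all identifiable.

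**Theorem 3.2 (Every label in $\mathbf S^*$ is needed).** *Let the task be flat, let $Y\in\mathbf S^*\setminus\mathbf X$, and let $\delta>0$. There are finite domains, a value $\mathbf x'$, and two ASCMs with diagram $\mathcal G$ on a finite image space such that:*

1. *both have $P(\mathbf V)>0$, and they have the same $P(\mathbf V\setminus\{Y\},\mathbf I)$;*
2. *every editor without the label $Y$ has excess at least $\frac12-\delta$ in one of them.* ∎

Non-identifiability says that an editor may miss the true counterfactual distribution. Theorem 3.2 says that it may miss the optimal bounds themselves, even with unlimited data and every other label.

## 4 Counterfactually Consistent Estimation from Partial Labels

The three obstructions are the only ones.

**Theorem 4.1 (The labels $\mathbf S^*$ suffice).** *Let the task be arbitrary and let $\mathbf S\supseteq\mathbf S^*$. For every ASCM with $P(\mathbf S)>0$, there is a $\mathcal G$-model $\mathcal M^\circ$ with the true distribution $P(\mathbf V)$ such that, for every $\mathbf x'$, the output $\mathbf I'$ of Algorithm 1 satisfies*
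$$\big(h(\mathbf I),\,h_{\mathbf W}(\mathbf I')\big)\ \sim\ P^{\mathcal M^\circ}(\mathbf V,\mathbf W_{\mathbf x'}).$$
*In particular, the algorithm is Ctf-consistent for $\mathbf W$ and all its subsets.* ∎

The editor does not know $\mathcal M^\circ$, since it does not know $P(\mathbf V)$. Nevertheless, this one model accounts for all of its feature probabilities at once. Theorems 3.2 and 4.1 give our main conclusion.

**Corollary 4.2 (Minimal labels).** *For a flat task, $\mathbf S$ is sufficient if and only if $\mathbf S\supseteq\mathbf S^*$.* ∎

### 4.1 Estimating and Sampling

The editor fits mechanisms outside the shadows of the unlabeled factors. Inside the shadows, it keeps a factor if the frontier is unchanged and redraws it otherwise. We use the following notation.

- $\mathbf F=\bigcup_{Y\notin\mathbf S}Sh(Y)$. A *block* is a c-component of the subgraph on $\mathbf V\setminus\mathbf F$. For a block $\mathbf B$, let $\mathbf F_{\mathbf B}$ be its bidirected neighbors in $\mathbf F$.
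- $\mathcal G'$ is obtained by replacing each bidirected edge between a block and $\mathbf F$ with an *added edge* directed into $\mathbf F$. Appendix A.3 shows that $\mathcal G'$ is acyclic. Fix a topological order of it.
- The *class* $\mathbf H_{\mathbf K}$ is the set of relevant members of $\mathbf F$ with frontier $\mathbf K$.
- $\mathbf N_{\mathbf K}$ is the smallest ancestral set of $\mathcal G'$ containing $\mathbf H_{\mathbf K}$ if $\mathbf K\ne\mathbf X$, and containing $\mathbf W$ if $\mathbf K=\mathbf X$.
- For a labeled $Z\in\mathbf H_{\mathbf K}$, let $p_Z$ be its conditional distribution given its labeled predecessors in $\mathbf N_{\mathbf K}$.
- $\mathbf A$ consists of the relevant factors and the tails of added edges that enter them.

**Algorithm 1.**

*Training.* For each block $\mathbf B$, choose mechanisms with parents as in $\mathcal G$ and independent exogenous variables $\widehat U_{\mathbf B}$ on the cliques of $\mathbf B$, so that their c-factor is
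$$\prod_{Z\in\mathbf B}P(z\mid\text{labeled predecessors of }Z).$$

*Editing an image $\mathbf i$.*

1. Read $\mathbf s=h_{\mathbf S}(\mathbf i)$. If $\mathbf s_{\mathbf X}=\mathbf x'$, return $\mathbf i$.
2. Draw each $\widehat U_{\mathbf B}$ conditionally on the mechanisms of $\mathbf B$ reproducing $\mathbf s$.
3. Compute new values for the labeled members of $\mathbf A$ in order. An edge of $\mathcal G$ leaving $\mathbf X$ carries the value in $\mathbf x'$. Every other edge carries the value computed for its tail.
   - If $Z$ lies in a block, apply its fitted mechanism.
   - If $Z\in\mathbf H_{\mathbf K}$ and the values it receives from $\mathbf K$ are unchanged, keep its value.
   - Otherwise, draw it from $p_Z$ evaluated at the new values.
4. Let $\mathbf s'$ equal $\mathbf x'$ on $\mathbf X$, the computed values on $(\mathbf A\cap\mathbf S)\setminus\mathbf X$, and $\mathbf s$ elsewhere. Return a draw from $P(\mathbf I\mid\mathbf s'_{\mathbf S\cap\mathbf N_{\mathbf X}})$.

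The proof shows that the training step is feasible and that each $p_Z$ depends only on values already available.

When $\mathbf S=\mathbf V$, the set $\mathbf F$ is empty, and the algorithm performs abduction, action and prediction in an arbitrary fitted $\mathcal G$-model. Theorem 4.1 then gives the guarantee of Pan and Bareinboim (2024) for positive distributions. In a Markovian diagram, no model search is needed: each block is a single factor, which can use an independent draw for each parent configuration.

## 5 Worked Diagrams

The first four rows use diagrams from Pan and Bareinboim (2024). All seven tasks are flat, so the last column lists exactly the labels that can be omitted.

| Diagram | $\mathbf X$ | $\mathbf W$ | Dispensable |
|---|---|---|---|
| Gender $\leftrightarrow$ Age $\to$ Hair | Age | all | Hair |
| $D\leftrightarrow C$, $D\to B\leftarrow C$ | $D$ | all | $B$ |
| $D\to C\to B$, $D\leftrightarrow B$ | $D$ | all | none |
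| $D\to C\to B$, $D\leftrightarrow B$ | $C$ | all | $B$ |
| The previous diagram with $C\to Y\to B$ added | $D$ | $D,B$ | $Y$ |
| $X\to Y\leftrightarrow Z\leftarrow A$ | $X$ | $X,Y$ | none |
| The previous diagram with $A\to Y$ added | $X$ | $X,Y$ | $Y$ |

The fifth row saves a label although no backdoor set exists for the effect of $D$ on $B$. In the sixth, $X$ is unconfounded and is the only parent of $Y$, yet every label is needed.

The savings can be arbitrarily large. If $X$ is an unconfounded parent of all other factors, then $\mathbf S^*=\{X\}$, whatever the edges among those factors.

## 6 Conclusions

Ctf-consistent editing does not require the whole care set to be labeled. The labels $\mathbf S^*$ suffice in every semi-Markovian diagram, and for flat tasks each of them is necessary. For other tasks, fewer labels can suffice (Appendix C), and an exact criterion remains open.

## A Proofs

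### A.1 Two Lemmas

**Lemma A.1.** *Let $Z,Z'\notin\mathbf X$.*

*(i) Every $\mathbf X$-path ending at a parent of $Z$ meets $Fr(Z)$. If $do(\mathbf x')$ leaves $Fr(Z)$ unchanged at given exogenous values, it leaves $Pa(Z)$ and $Z$ unchanged.*

*(ii) If $Fr(Z)\ne Fr(Z')$, some $\mathbf X$-path ends at a parent of exactly one of $Z,Z'$ and contains no other parent of either. In particular, $Fr(Z)\subseteq Pa(Z')$ and $Fr(Z')\subseteq Pa(Z)$ together imply $Fr(Z)=Fr(Z')$.*

*Proof.* (i) The first parent of $Z$ on the path lies in $Fr(Z)$. A changed factor outside $\mathbf X$ has a changed parent. So a changed parent of $Z$ ends an $\mathbf X$-path of changed factors, and that path meets $Fr(Z)$.

(ii) By symmetry, take $M\in Fr(Z)\setminus Fr(Z')$ and a path witnessing $M\in Fr(Z)$. Stop at its first node in $Pa(Z)\cup Pa(Z')$. If this node precedes $M$, it is a parent of $Z'$ only. If it is $M$, it is a parent of $Z$ only, since otherwise $M\in Fr(Z')$. In either case it lies in the frontier of one factor and is not a parent of the other. ∎

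The next lemma is a form of the factorization of Tian and Pearl (2002). Let $\mathbf N$ be an ancestral set in any diagram. Call $\mathbf H\subseteq\mathbf N$ *closed in $\mathbf N$* if every edge between $\mathbf H$ and $\mathbf N\setminus\mathbf H$ is directed and has a labeled tail. Write $\bar Q_{\mathbf H}$ for the sum of $Q_{\mathbf H}$ over the values of $\mathbf H\setminus\mathbf S$.

**Lemma A.2.** *Suppose $P(\mathbf S)>0$ and $\mathbf H$ is closed in $\mathbf N$. In any topological order,*
$$\bar Q_{\mathbf H}=\prod_{Z\in\mathbf H\cap\mathbf S}P(z\mid\text{labeled predecessors of }Z\text{ in }\mathbf N).$$
*The term for $Z$ depends only on the labeled factors among the members of $\mathbf H$ up to $Z$ and their parents. The conditional distribution of $\mathbf H\setminus\mathbf S$ given $\mathbf N\cap\mathbf S$ is $Q_{\mathbf H}/\bar Q_{\mathbf H}$.*

*Proof.* Each initial segment $\mathbf J$ of $\mathbf N$ is ancestral, so $P(\mathbf J)=Q_{\mathbf J\cap\mathbf H}\,Q_{\mathbf J\setminus\mathbf H}$. By closedness, each unlabeled member of $\mathbf J$ appears only in the c-factor of its own part. Hence
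$$P(\mathbf J\cap\mathbf S)=\bar Q_{\mathbf J\cap\mathbf H}\,\bar Q_{\mathbf J\setminus\mathbf H}.$$
Dividing these two identities for $\mathbf J=\mathbf N$ gives the last claim.

Now extend $\mathbf J$ by its next factor $Z$. If $Z\notin\mathbf H$, then $\bar Q_{\mathbf J\cap\mathbf H}$ does not change. The same holds if $Z\in\mathbf H$ is unlabeled, because $Z$ sums out. If $Z\in\mathbf H\cap\mathbf S$, the display shows that the ratio of the new $\bar Q_{\mathbf J\cap\mathbf H}$ to the old one is the stated conditional probability. This gives the dependence claim, and the ratios telescope. ∎

Taking $\mathbf S=\mathbf N=\mathbf V$ shows that a positive $P(\mathbf V)$ determines the c-factor of each c-component.

### A.2 Proof of Theorem 3.2

We use one external result.

**Fact 1 (Zhang et al., 2022; Thm. 1 of the arXiv version).** For a fixed diagram and fixed finite domains, there is an integer $d$ such that every $\mathcal G$-model has the same counterfactual distributions as a $\mathcal G$-model whose exogenous variables each take at most $d$ values.

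**Ideal models.** We build two *ideal* $\mathcal G$-models, indexed by $c\in\{0,1\}$. Each factor is a tuple of finite *registers*. It has one binary register that is constantly $0$, and a separate register for each role assigned below.

One factor $X_i\in\mathbf X$ has a binary *signal* register, constantly $0$. The value $\mathbf x'$ sets the signal to $1$ and all other registers of $\mathbf X$ to $0$. A factor other than $X_i$ is *quiet* if all its registers are constantly $0$.

To obtain positive distributions, replace each register independently, with probability $\varepsilon$, by a uniform value. Children read the value after replacement. These noisy models will underlie the two ASCMs. Let $r^c_\varepsilon$ denote their optimal upper bounds.

A *replica* of an ideal model is a $\mathcal G$-model with the same c-factor for every c-component, and with finitely many exogenous values, all of positive probability.

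**Lemma A.3.** *For each $(\mathbf w,\mathbf w')$, some replica of ideal model $c$ has*
$$P(\mathbf W=\mathbf w,\mathbf W_{\mathbf x'}=\mathbf w')=\limsup_{\varepsilon\to0}r^c_\varepsilon(\mathbf w,\mathbf w').$$

*Proof.* Along a sequence attaining the limit superior, choose maximizers of the form in Fact 1. By positivity, their c-factors are those of the noisy models, which converge to the ideal ones. Pass to a subsequence on which the mechanisms are fixed and the exogenous probabilities converge. Both c-factors and counterfactual probabilities are polynomials in these probabilities. The limit, with null exogenous values deleted, is the required replica. ∎

Replicas have two properties.

- **(R1)** In a flat c-component, any relation among outputs and parent values that always holds in the ideal model holds in the replica, for all parent values and all exogenous values. Indeed, the c-factor is the joint distribution of the outputs at each parent configuration, and every exogenous configuration has positive probability.
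- **(R2)** A quiet factor that is relevant or lies in $\mathbf X$ has value $0$ in both the factual and counterfactual worlds. The factual distribution is the ideal one. The counterfactual claim follows from (R1) for affected factors, from Lemma A.1(i) for other relevant factors, and from the choice of $\mathbf x'$ for $\mathbf X$.

**What must be constructed.** In each case we give two ASCMs with the same $P(\mathbf V\setminus\{Y\},\mathbf I)$, and disjoint sets $E^0,E^1$ of image pairs. In model $c$, membership in $E^c$ will depend only on the pair $(\mathbf w,\mathbf w')$, and for small $\varepsilon$ we will have
$$\sum_{(\mathbf w,\mathbf w')\notin E^c}r^c_\varepsilon(\mathbf w,\mathbf w')\le\delta.\tag{1}$$
This suffices. An editor produces the same distribution of image pairs in both models, so it gives some $E^c$ probability at most $\frac12$. By (1), its excess in model $c$ is at least $\frac12-\delta$.

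**Case 1: (C1) fails.** Here $Y\in\mathbf W$, and we choose $X_i\notin Pa(Y)$. In both models, give $Y$ a fair coin $y$, and make all factors other than $X_i$ and $Y$ quiet.

The image lists all registers, except that in model $c$ it shows $y\oplus c\,m$ in place of $y$, where $m$ is the signal. The distribution of the image and all other labels is the same for both $c$.

Let $E^c$ say that the signal goes from $0$ to $1$ and the shown bit changes by $c$. In model $c$, this says that the signal goes from $0$ to $1$ and $y$ is unchanged. That holds in every replica by (R2), since the parents of $Y$ are quiet. Lemma A.3 gives (1).

**Setup for the other cases.** Each case specifies a relevant factor $Z$ with an *output* register $o$, and an $\mathbf X$-path $\pi$ from $X_i$ to a factor $M$. Copy the signal along $\pi$, and call its copy at $M$ by the name $m$. Choose a directed path $\rho$ from $Z$ to $\mathbf W$ that avoids $\mathbf X$, and copy $o$ along it.

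In each case, all nodes of $\pi$ and $\rho$ other than $X_i$ are affected. So by (R1), in every replica, $m$ goes from $0$ to $1$ and the end of $\rho$ shows $o$ in both worlds. Write $o'$ for the counterfactual output.

One register of $Y$ will be *hidden*. We will check that all other registers have the same joint distribution in the two noisy models. The image lists these common registers and two versions of the hidden one. Given the common registers, the versions are independent, and version $c$ has its conditional distribution in model $c$. In ASCM $c$, version $c$ is the true register and $\mathbf U_{\mathbf I}$ generates the other. The two ASCMs then have the same $P(\mathbf V\setminus\{Y\},\mathbf I)$.

Let $E^0$ say that the copy of $o$ at the end of $\rho$ is unchanged, and let $E^1$ be its complement. If $o'=o\oplus c$ in every replica of model $c$, then (1) follows from Lemma A.3.

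The remaining failures divide as follows.

- If (C2) fails at $Z$, apply Lemma A.1(ii) to $Y$ and $Z$ to obtain $\pi$. If $M\in Pa(Z)$, use Case 2. If $M\in Pa(Y)$, use Case 3 with $Z_0=Z$.
- If (C2) holds and (C3) fails at $Z,Z_0$, take $M\in Fr(Z)\setminus Pa(Z_0)$ and a path $\pi$ witnessing $M\in Fr(Z)$. If $Y$ is a parent of both $Z$ and $Z_0$, then $M\in Fr(Z)=Fr(Y)$, and we use Case 3. Otherwise use Case 4.

**Case 2: $Y\to Z$, $M\in Pa(Z)$, and $\pi$ contains no parent of $Y$.** The hidden register is a fair coin $y$, and $o=y\oplus c\,m$. For both $c$, the output is a fair coin independent of the signal registers, so the common registers have the same distribution.

The parents of $Y$ are quiet, so $y$ is unchanged in every replica. By (R1), $o'=o\oplus c$.

**Case 3: $Y$ is a parent of $Z$ and $Z_0$, where $Z_0=Z$ or $Z_0\leftrightarrow Z$; $M\in Pa(Y)\setminus Pa(Z_0)$; and no other node of $\pi$ is a parent of $Z$.** Fix $n>1/\delta$. The hidden register $y$ takes values in $\{*,0,\dots,n-1\}$.

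- In model $0$, always $y=*$.
- In model $1$, $y$ is uniform on $\{0,\dots,n-1\}$ if $m=0$, and $y=*$ if $m=1$.

Both $Z$ and $Z_0$ display $o$. It equals $y$ if $y\ne *$, and otherwise equals a shared uniform element of $\{0,\dots,n-1\}$. In both noisy models, before its own replacement, $o$ is uniform and independent of the signal registers. So the common registers have the same distribution.

In a replica of model $0$, (R1) says that the two displays always agree. Hence $o$ depends only on the arguments common to $Z$ and $Z_0$. Their common parents are $Y$, which has $y=*$ in both worlds, and quiet factors. Thus $o'=o$.

In a replica of model $1$, the factual output is $o=y$. The parents of $Y$ have fixed factual values, so $o$ is a function of the exogenous variables of $Y$. In the counterfactual world, $y=*$ and all parents of $Z$ have fixed values. So $o'$ is a function of the exogenous variables of $Z$. Since the c-component of $Z$ is flat and $Y\to Z$, these two sets of exogenous variables are disjoint. Therefore $o$ and $o'$ are independent, and the c-factors make each uniform.

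Every register of $\mathbf W$, in either world, is a fixed function of $(o,o')$. So all replicas of model $1$ have the same distribution of $(\mathbf W,\mathbf W_{\mathbf x'})$, and it gives $o'=o$ probability $1/n<\delta$. Lemma A.3 gives (1).

**Case 4: (C3) fails, and $Y$ is not a common parent of $Z$ and $Z_0$.** Since $Z_0\in Sh(Y)$, there is a sequence
$$Z_0\leftrightarrow Z_1\leftrightarrow\cdots\leftrightarrow Z_k\in\{Y\}\cup Ch(Y),\qquad k\ge0,$$
in which $Z_{j+1}$ does not cover $Z_j$. It lies in the c-component of $Z$, which is flat. So for each $j<k$ we can create a binary *gate* $g_j$ in one of two ways.

- If some $D_j\in Pa(Z_j)\setminus Pa(Z_{j+1})$ exists, let $g_j$ be a register of $D_j$ that is constantly $0$.
- Otherwise take $D_j\in Sp[Z_j]\setminus Sp[Z_{j+1}]$. Let $g_j$ be a fair coin that $Z_j$ and $D_j$ share and both display.

Take independent uniform strings $t_j\in\{0,1\}^{2^j}$ for $0\le j\le k$. The string $t_0$ is shared by $Z$ and $Z_0$, and $t_{j+1}$ by $Z_j$ and $Z_{j+1}$. Write $t^0,t^1$ for the two halves of a string $t$. The remaining registers are
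$$
\begin{aligned}
&\text{at }Z: && o=t_0\oplus c\,m,\\
&\text{at }Z_j,\ j<k: && a_j=t_{j+1}^{\,g_j},\qquad b_j=t_j\oplus t_{j+1}^0\oplus t_{j+1}^1,\\
&\text{at }Z_k: && b_k=t_k\oplus y.
\end{aligned}
$$
If $Z_k=Y$, put $y=0$ and let $b_k$ be the hidden register. Otherwise $y$ is the hidden register of $Y$, an independent uniform string.

*The common registers agree.* Condition on the gates, the signal registers, and the replacement noise of the common registers. The strings $t_j$, and $y$ when it is a register, remain independent and uniform. Put $e_0=m$. Let $e_{j+1}$ have half $g_j$ equal to zero and its other half equal to $e_j$.

Shift each $t_j$ by $e_j$, and shift $y$ by $e_k$ when it is a register. This preserves their distribution. It fixes $a_j$ and $b_j$ for $j<k$, and fixes $b_k$ when $b_k$ is not hidden. It turns the output of model $0$ into that of model $1$, as required.

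*The output is forced.* In a replica, regard the displayed registers as functions of all exogenous values and of freely chosen values for the parents of the c-component. Define
$$\tau_k=b_k\oplus y,\qquad \tau_j=b_j\oplus\tau_{j+1}^0\oplus\tau_{j+1}^1\quad(j<k).$$
By (R1), the identities $a_j=\tau_{j+1}^{\,g_j}$ and $o=\tau_0\oplus c\,m$ hold everywhere. We show by downward induction that $\tau_j$ depends only on the arguments of $Z_j$. This is clear for $j=k$.

For $j<k$, let $\Gamma$ be $\{D_j\}$ for a gate of the first kind. For a gate of the second kind, let $\Gamma$ be the exogenous variables shared by $Z_j$ and $D_j$. Every element of $\Gamma$ is an argument of $Z_j$, and none is an argument of $Z_{j+1}$.

The gate can be set to either value by changing only $\Gamma$. This is immediate for the first kind. For the second kind, its two displays always agree, so it depends only on $\Gamma$ and on common parents of $Z_j$ and $D_j$. At each parent configuration it is a fair coin, so it takes both values as $\Gamma$ varies.

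Take two configurations that agree on the arguments of $Z_j$, and fix $g\in\{0,1\}$. Change $\Gamma$ in the same way in both so that $g_j=g$. By induction, this does not alter $\tau_{j+1}$ in either. The modified configurations have the same $a_j$, so the original ones have the same $\tau_{j+1}^{\,g}$. Since $g$ was arbitrary, they have the same $\tau_{j+1}$, and hence the same $\tau_j$. This completes the induction.

Thus $\tau_0=o\oplus c\,m$ depends only on arguments common to $Z$ and $Z_0$. A factor that is not quiet lies on $\pi$, lies on $\rho$, belongs to the c-component of $Z$, or equals $Y$. None of these is a common parent of $Z$ and $Z_0$, respectively by the choice of $\pi$, acyclicity, flatness, and the assumption of this case. By (R2), $\tau_0$ is the same in both worlds. Hence $o'=o\oplus c$. ∎

### A.3 Proof of Theorem 4.1

Every unlabeled factor is dispensable. Every factor outside $\mathbf F$ is labeled and has only labeled parents.

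**Step 1: the structure of blocks.** Let $Z'\in\mathbf F_{\mathbf B}$. By the definition of a shadow, $Z'$ covers each of its bidirected neighbors in $\mathbf B$. If it covers $Z\in\mathbf B$, it is also a neighbor of every neighbor of $Z$ in $\mathbf B$. Since $\mathbf B$ is connected, $Z'$ covers all of $\mathbf B$.

Consequently, when $\mathbf F_{\mathbf B}\ne\emptyset$:

- $\mathbf B\cup\mathbf F_{\mathbf B}$ lies in a flat c-component;
- every parent of $\mathbf B$ is a parent of every member of $\mathbf F_{\mathbf B}$;
- $\mathbf F_{\mathbf B}$ is a clique, and so is $\mathbf C\cup\mathbf F_{\mathbf B}$ for every clique $\mathbf C\subseteq\mathbf B$.

Consider a directed walk in $\mathcal G'$ that starts in $\mathbf F$. Added edges start outside $\mathbf F$ and end inside it. So each added edge $Z\to Z'$ on the walk is preceded by an edge $D\to Z$ of $\mathcal G$, and the pair can be replaced by the edge $D\to Z'$ of $\mathcal G$. The walk thus shortens to a walk in $\mathcal G$ with the same endpoints, of positive length if the original was. In particular, $\mathcal G'$ is acyclic.

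**Step 2: a $\mathcal G'$-model for $P(\mathbf V)$.** In the true model, let $\mathbf U^{\mathbf B}$ collect the exogenous variables of the cliques that meet $\mathbf B$. These collections are disjoint for different blocks, and only $\mathbf B\cup\mathbf F_{\mathbf B}$ uses $\mathbf U^{\mathbf B}$. The c-factor $Q_{\mathbf B}$ depends only on labeled values and is at least $P(\mathbf v)$. Since $P(\mathbf S)>0$, it is positive.

Suppose $\mathbf F_{\mathbf B}\ne\emptyset$. For each parent configuration $\mathbf e$ and value $\mathbf b$ of $\mathbf B$, draw an independent $\Xi_{\mathbf B}^{\mathbf e,\mathbf b}$ from the distribution of $\mathbf U^{\mathbf B}$ given that $\mathbf B$ returns $\mathbf b$ at $\mathbf e$. Attach this family to the clique $\mathbf F_{\mathbf B}$. Let its members read $(\mathbf e,\mathbf b)$ from their parents in $\mathcal G'$ and use $\Xi_{\mathbf B}^{\mathbf e,\mathbf b}$ in place of $\mathbf U^{\mathbf B}$.

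This defines a $\mathcal G'$-model $\mathcal M'$. It gives $\mathbf v$ the probability
$$\prod_{\mathbf B}Q_{\mathbf B}(\mathbf v)\cdot P\big(\mathbf F\text{ returns }\mathbf v_{\mathbf F}\ \big|\ \text{every }\mathbf B\text{ returns }\mathbf v_{\mathbf B}\big)=P(\mathbf v),$$
where the mechanisms in the display are the true ones, given the parent values in $\mathbf v$.

Each block is closed in $\mathbf V$ with respect to $\mathcal G'$. By Lemma A.2, the product in the training step equals $Q_{\mathbf B}$, so that step is feasible. Replace the mechanisms of the blocks in $\mathcal M'$ with the fitted ones. This leaves $P(\mathbf V)$ unchanged.

**Step 3: classes are closed.** We first record two facts.

(a) If $Z\in\mathbf H_{\mathbf K}$ and $Z\leftrightarrow Z'\in\mathbf F$, then $\mathbf K\subseteq Pa(Z')$ by (C3). If $Z'$ is also relevant, then (C3) applies in both directions, and Lemma A.1(ii) gives $Z'\in\mathbf H_{\mathbf K}$.

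(b) By (C2), $\mathbf H_{\mathbf K}$ contains all unlabeled parents of its members and all relevant children of its unlabeled members. In particular, the frontier of a nonempty class is labeled, since an unlabeled member of it would be its own parent.

We claim that $\mathbf H_{\mathbf K}$ is closed in $\mathbf N_{\mathbf K}$, with respect to $\mathcal G'$, whenever $\mathbf K\ne\emptyset$. Let $Z'\in\mathbf N_{\mathbf K}$ be a bidirected neighbor of the class in $\mathcal G'$, or a child of one of its unlabeled members. By (a) and (b), it suffices to show that $Z'$ is relevant.

We know that $Z'\in\mathbf F$ and that $Z'$ is a proper descendant in $\mathcal G$ of every member of $\mathbf K$. By Step 1, it has a directed path in $\mathcal G$ to $\mathbf W$ if $\mathbf K=\mathbf X$, and to $\mathbf H_{\mathbf K}$ otherwise. By acyclicity, this path avoids $\mathbf K$.

If $\mathbf K=\mathbf X$, we are done. Otherwise, suppose the path met $\mathbf X$. Its part from the last such node would be an $\mathbf X$-path into $\mathbf H_{\mathbf K}$, and would meet $\mathbf K$ by Lemma A.1(i). So the path avoids $\mathbf X$, and $Z'$ is relevant.

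Write $q_{\mathbf K}$ for the c-factor of $\mathbf H_{\mathbf K}$ in $\mathcal M'$. For $\mathbf K\neq\emptyset$, Lemma A.2 now gives
$$\bar q_{\mathbf K}=\prod_{Z\in\mathbf H_{\mathbf K}\cap\mathbf S}p_Z,\qquad\qquad P(\mathbf H_{\mathbf X}\setminus\mathbf S\mid\mathbf S\cap\mathbf N_{\mathbf X})=\frac{q_{\mathbf X}}{\bar q_{\mathbf X}}.\tag{2}$$
It also shows that $p_Z$ uses only earlier labeled members of the class and earlier labeled parents of the class in $\mathcal G'$. These lie in $\mathbf A\cup\mathbf X$. By Step 1, so do the parents of all members of $\mathbf A$.

No class receives two different values for the same $X_i\in\mathbf X$. If an edge of $\mathcal G$ leads from $X_i$ into $\mathbf H_{\mathbf K}$, then $X_i\in\mathbf K$, so $X_i$ is a parent of the whole class. It then shares no flat c-component with a member of the class, and no added edge leads from $X_i$ into the class. Thus Algorithm 1 is well defined.

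**Step 4: the model $\mathcal M^\circ$.** Let $\mathbf C\subseteq\mathbf F$ be a clique that meets $\mathbf H_{\mathbf K}$. By (a), it meets no other class, and all its members have $\mathbf K$ among their parents. Replace its exogenous variable in $\mathcal M'$ by independent copies $U_{\mathbf C}^{\mathbf k}$, one for each value of $\mathbf K$. Each member uses the copy indexed by the value it receives from $\mathbf K$. A fixed $\mathbf v$ selects one copy for each clique, so $P(\mathbf V)$ and all $q_{\mathbf K}$ are unchanged.

Next, attach the exogenous variable of each clique $\mathbf C\subseteq\mathbf B$ to the clique $\mathbf C\cup\mathbf F_{\mathbf B}$ of $\mathcal G$. By Step 1, each member of $\mathbf F_{\mathbf B}$ can now evaluate the fitted mechanisms of $\mathbf B$ itself. Let it use these results in place of the values on the added edges.

The result is a $\mathcal G$-model $\mathcal M^\circ$ with distribution $P(\mathbf V)$. It does not depend on $\mathbf x'$. Under $do(\mathbf x')$, an internally computed value is the output of a mechanism even if its factor lies in $\mathbf X$. This matches the convention in Algorithm 1.

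**Step 5: the editor samples from $\mathcal M^\circ$.** Fix $\mathbf v$ with $P(\mathbf v)>0$. If $\mathbf v_{\mathbf X}=\mathbf x'$, neither the editor nor the intervention changes anything. Assume $\mathbf v_{\mathbf X}\ne\mathbf x'$.

Let $\mathbf v'$ list the outputs of the mechanisms of $\mathbf A$ under $do(\mathbf x')$. Call a class *active* if the values it receives from its frontier have changed. The class $\mathbf H_{\mathbf X}$ is active and $\mathbf H_\emptyset$ is not. Call $\mathbf v'$ *coherent* if every inactive class keeps all its factual inputs and outputs, including its inputs on added edges.

In $\mathcal M^\circ$, the outcome is always coherent. For parents in $\mathcal G$, this is Lemma A.1(i). The inputs on added edges are functions of those parents and of exogenous variables.

The event $(\mathbf v,\mathbf v')$ says that each mechanism returns the prescribed output at the prescribed inputs. For coherent $\mathbf v'$, the counterfactual requirements on an inactive class repeat the factual ones. Those on an active class involve only the copies $U_{\mathbf C}^{\mathbf k'}$ indexed by its new frontier value, and no other requirement involves these copies. Independence gives
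$$P^{\mathcal M^\circ}(\mathbf v'\mid\mathbf v)=\prod_{\mathbf B}\mu_{\mathbf B}(\mathbf v'\mid\mathbf v)\prod_{\mathbf H_{\mathbf K}\text{ active}}q_{\mathbf K}(\mathbf v').\tag{3}$$
Here $q_{\mathbf K}(\mathbf v')$ is evaluated at the counterfactual inputs and outputs. The term $\mu_{\mathbf B}$ is the probability that the fitted mechanisms of $\mathbf B\cap\mathbf A$ meet their counterfactual requirements, given that those of $\mathbf B$ meet their factual ones.

Sum (3) over the unlabeled members of all active classes other than $\mathbf H_{\mathbf X}$. By (b), each such value occurs only in the term of its own class, and influences neither activity nor coherence. The sum is
$$\prod_{\mathbf B}\mu_{\mathbf B}\ \cdot\prod_{\mathbf H_{\mathbf K}\text{ active}}\bar q_{\mathbf K}\ \cdot\ \frac{q_{\mathbf X}}{\bar q_{\mathbf X}}.\tag{4}$$
The unlabeled members of inactive classes are fixed by coherence. So (4) gives the distribution of the counterfactual values of $\mathbf A\cap\mathbf S$ and $\mathbf H_{\mathbf X}\setminus\mathbf S$.

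Given $h(\mathbf I)=\mathbf v$, the editor produces these same values with probability (4). Its draws of $\widehat U_{\mathbf B}$ contribute the first product. By (2), its draws from the $p_Z$ contribute the second, and its final image contributes the ratio. The probabilities (4) sum to one over coherent outcomes, so the two distributions coincide.

Finally, $\mathbf W\subseteq\mathbf N_{\mathbf X}$, so the returned image shows $\mathbf s'$ on $\mathbf W\cap\mathbf S$. By (C1), every unlabeled member of $\mathbf W$ has frontier $\mathbf X$ and lies in $\mathbf H_{\mathbf X}$. Hence, given $h(\mathbf I)=\mathbf v$, the features $h_{\mathbf W}(\mathbf I')$ have distribution $P^{\mathcal M^\circ}(\mathbf W_{\mathbf x'}\mid\mathbf v)$. Since $\mathcal M^\circ$ is feasible in Definition 1.2, Ctf-consistency follows. ∎

## B Connection to Related Works

**Counterfactual editing.** ASCMs, care sets and Ctf-consistency are due to Pan and Bareinboim (2024). Their 2025 paper is the closest work on unlabeled features. It derives consistency from a property of the learned latent space, whereas we ask what the labeled distribution and the diagram can guarantee by themselves. Theorem 3.2 shows that, for a flat task, a method lacking a label in $\mathbf S^*$ needs further assumptions or information, such as a pretrained representation. Ibrahim et al. (2024) train causal generators when labels are missing from some records. In our setting, an unlabeled factor is never annotated.

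**Choosing variables to measure.** Covariates and mediators are known to narrow counterfactual bounds (see, e.g., Mueller et al., 2022). Guo et al. (2023) characterize the variables that can be ignored without losing efficiency in estimating an interventional mean. Our target is a counterfactual distribution that is generally not identified, and it may involve the unmeasured variables themselves.

**Techniques.** Replacing a confounder with directed edges, as in Step 2, is a device from the study of observational equivalence (Henson et al., 2014; Evans, 2016). Equation (3) is a counterfactual factorization of the kind used by Correa et al. (2021). The relabeling in Case 1 follows the idea behind impossibility results for disentanglement (Locatello et al., 2019). Case 4 combines XOR secret sharing with the idea of Fritz (2012) that a variable displayed by a confounded neighbor can act as a measurement setting.

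## C Frequently Asked Questions

**Q1. Why are the bounds computed from all of $P(\mathbf V)$?**

They are the bounds that full annotation would give, so they measure what is lost by omitting a label. They lie inside the bounds computed from any marginal, and Theorem 4.1 therefore holds for those as well. Theorem 3.2 is specific to the full bounds. A user who cares only about labeled features and accepts the wider bounds from $P(\mathbf S)$ can use the original theorem.

**Q2. Can flatness be dropped from Theorem 3.2?**

No. Take $X\to M\to Y$ with $X\leftrightarrow M$ and $\mathbf W=\mathbf V$. Then $Y$ violates (C1), but $\{X,M\}$ is sufficient. If $X=x'$, return the input. Otherwise, draw an image with labels $(x',M+1)$, where addition is cyclic.

To see that this is consistent, let the confounder be a pair $(x_0,m_0)\sim P(X,M)$. Put $X=x_0$. Let $M$ return $m_0$ if its parent equals $x_0$, and $m_0+1$ otherwise. Let $Y$ use an independent draw from $P(Y\mid m)$ for each $m$. This $\mathcal G$-model reproduces both $P(\mathbf V)$ and the editor's counterfactual distribution.

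**Q3. What do the results not cover?**

Like the original theorem, they concern exact distributions rather than finite samples, and promise nothing about features outside $\mathbf W$. Algorithm 1 may redraw such features. Necessity is a worst-case statement over domains and mechanisms, so a restricted family of models may need fewer labels.
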